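\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}

\begin{document}

\title{A Short Proof of the Minimax Theorems of Thieu and Yen}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Thieu and Yen settled a problem of Ricceri by proving a minimax theorem for the function $J(x+y)-\frac L2\|y\|^2$, where $J$ is coercive and has an $L$-Lipschitz gradient. We derive their theorem, with its saddle point, from the sign of one derivative along a segment. The argument also gives their two other minimax theorems, and it shows that the minimax equality needs neither coercivity nor a minimizer of $J$. An example illustrates the construction.
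\end{abstract}

\section{Introduction}\label{Sect-1}

Since von Neumann's work on zero-sum games~\cite{vN}, minimax theory has sought conditions on a function $f:X\times Y\to\R$ under which
\begin{equation}\label{minimax}
\sup_{y\in Y}\,\inf_{x\in X}f(x,y)=\inf_{x\in X}\,\sup_{y\in Y}f(x,y).
\end{equation}
The left-hand side never exceeds the right-hand side, because $\inf_x f(x,y')\le f(x',y')\le\sup_y f(x',y)$ for all $x'$ and $y'$. A pair $(\bar x,\bar y)\in X\times Y$ is a \textit{saddle point} of $f$ if
\[
f(\bar x,y)\le f(\bar x,\bar y)\le f(x,\bar y)\qquad\text{for all }x\in X,\ y\in Y.
\]
Such a pair forces~\eqref{minimax}, since it gives $\inf_x\sup_y f\le f(\bar x,\bar y)\le\sup_y\inf_x f$.

\medskip
Classical results, such as Sion's theorem~\cite{Sion}, ask for some form of convexity in $x$ and of concavity in $y$. Topological minimax theorems rely on connectedness instead; see, e.g., Ricceri~\cite{Ricceri}. The theorems considered here make no convexity assumption in $x$. They come from the following question of Ricceri, recorded in~\cite[Problem~1]{TY}.

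\medskip
\noindent\textbf{Problem 1:} \textit{For $n\ge2$, are there a convex set $Y\subset\R^n$ and a coercive function $J:\R^n\to\R$ with an $L$-Lipschitz gradient such that}
\[
\inf_{x\in\R^n}J(x)-\frac L2\inf_{y\in Y}\|y\|^2<\inf_{x\in\R^n}\,\sup_{y\in Y}\Big(J(x+y)-\frac L2\|y\|^2\Big)\,?
\]

Thieu and Yen~\cite[Theorem~2.3]{TY} showed that the answer is no, by finding a saddle point of
\begin{equation}\label{L}
\cL(x,y):=J(x+y)-\frac L2\|y\|^2.
\end{equation}
Their proof is the only one we know of. It takes a minimizer of $J$, projects the origin onto $Y$, and uses Fermat's rule to obtain a normal cone inclusion. It then deduces the convexity of $-\cL(x,\cdot)$ from the monotonicity of its gradient and applies the optimality criterion for convex programs. Their extension to concave perturbations also uses the Moreau--Rockafellar theorem.

\medskip
Our purpose is to give a simpler proof. We take a point $z$ and project $\nabla J(z)/L$ onto $Y$. One differentiation then gives the left saddle inequality for \textit{every} $z$, and the right one just says that $z$ minimizes $J$. Stationarity of $z$, the convexity criterion, the optimality criterion and subdifferential calculus are no longer needed. Because $z$ is arbitrary, the minimax equality follows even when $J$ has no minimizer.

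\medskip
The ingredients are classical. The Cauchy--Schwarz estimate along a segment is the one behind the descent lemma~\cite[Proposition~A.24]{Bertsekas}, and it also appears in Claim~1 of~\cite{TY}. When $z$ minimizes $J$, our saddle point is the one found in~\cite{TY}. When $Y$ is the whole space, our construction is a gradient step, and it expresses the known fact that a function with a Lipschitz gradient is a lower envelope of paraboloids. For that viewpoint, see L\'eger and Aubin-Frankowski~\cite{LA} and Laude and Patrinos~\cite[Sect.~4]{LP}.

\medskip
Section~\ref{Sect-2} contains the proofs, Section~\ref{Sect-3} an example, and Section~\ref{Sect-4} some comments on nonsmooth functions.

\section{Main Results}\label{Sect-2}

Throughout, $Y$ is a nonempty closed convex subset of $\R^n$ or of a real Hilbert space $\cH$. This is enough for Problem~1: by continuity, neither side of its inequality changes when $Y$ is replaced by its closure, and for $Y=\emptyset$ the right-hand side is $-\infty$. We first record two elementary facts.

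\begin{remark}\label{rem1}
Every point $p$ has a nearest point $\bar y$ in $Y$ (by compactness in $\R^n$; see~\cite[Theorem~3.14]{BC} for $\cH$), and
\begin{equation}\label{proj}
\langle p-\bar y,\,y-\bar y\rangle\le0\qquad\text{for all }y\in Y.
\end{equation}
To see this, expand $\|p-\bar y\|^2\le\|p-\bar y-t(y-\bar y)\|^2$, divide by $t\in(0,1]$, and let $t\to0$.
\end{remark}

\begin{remark}\label{rem2}
Since $\inf_xJ(x+y)=\inf_xJ(x)$ for each $y$, we have
\[
\sup_{y\in Y}\,\inf_x\cL(x,y)=\inf_xJ(x)-\frac L2\inf_{y\in Y}\|y\|^2.
\]
\end{remark}

Here is the main theorem of~\cite{TY}.

\begin{theorem}[Thieu and Yen]\label{thm1}
Let $n\ge1$, and let $Y\subset\R^n$ be nonempty, closed and convex. Assume that $J:\R^n\to\R$ is Fr\'echet differentiable and that
\begin{itemize}
\item[\rm(a)] $J(x)\to+\infty$ as $\|x\|\to+\infty$;
\item[\rm(b)] $\|\nabla J(x)-\nabla J(x')\|\le L\|x-x'\|$ for all $x,x'$.
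\end{itemize}
Then the function $\cL$ in~\eqref{L} has a saddle point on $\R^n\times Y$, and
\begin{equation}\label{main}
\inf_xJ(x)-\frac L2\inf_{y\in Y}\|y\|^2=\sup_{y\in Y}\,\inf_x\cL(x,y)=\inf_x\,\sup_{y\in Y}\cL(x,y).
\end{equation}
\end{theorem}

\begin{proof}
By~(a), $J$ is not affine, so $L>0$. Given any point $z$, let $\bar y$ be the point of $Y$ nearest to $\nabla J(z)/L$, and put $\bar x:=z-\bar y$. For $y\in Y$, $h:=y-\bar y$ and $t\in[0,1]$, we have
\begin{equation}\label{key}
\frac{d}{dt}\,\cL(\bar x,\bar y+th)=\big\langle\nabla J(z)-L\bar y,\,h\big\rangle+\Big[\big\langle\nabla J(z+th)-\nabla J(z),\,h\big\rangle-Lt\|h\|^2\Big].
\end{equation}
The first term is nonpositive by~\eqref{proj}. The bracket is nonpositive by~(b) and the Cauchy--Schwarz inequality. Comparing $t=1$ with $t=0$ gives
\begin{equation}\label{left}
\cL(\bar x,y)\le\cL(\bar x,\bar y)=J(z)-\frac L2\|\bar y\|^2\qquad\text{for all }y\in Y.
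\end{equation}
Now let $z$ be a minimizer of $J$, which exists by~(a) and continuity. Then $J(z)\le J(x+\bar y)$, that is, $\cL(\bar x,\bar y)\le\cL(x,\bar y)$, for every $x$. So $(\bar x,\bar y)$ is a saddle point. This gives the second equality in~\eqref{main}, and the first is Remark~\ref{rem2}.
\end{proof}

The proof of the main theorem is now complete. The other two theorems of~\cite{TY} follow from the same computation, in a stronger form. The Hilbert space version~\cite[Theorem~2.4]{TY} assumes that $J$ has a minimizer. It is trivial for $L=0$, since an affine function with a minimizer is constant. For $L>0$ it is contained in the next statement.

\begin{theorem}\label{thm2}
Let $Y\subset\cH$ be nonempty, closed and convex, and let $J:\cH\to\R$ be Fr\'echet differentiable and satisfy~{\rm(b)} with $L>0$. Then~\eqref{main} holds, the value $-\infty$ being allowed. Moreover, $\cL$ has a saddle point on $\cH\times Y$ if and only if $J$ has a minimizer.
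\end{theorem}

\begin{proof}
The derivation of~\eqref{left} is valid in $\cH$ and uses only~(b) and $L>0$. Hence
\[
\inf_x\,\sup_{y\in Y}\cL(x,y)\le J(z)-\frac L2\inf_{y\in Y}\|y\|^2\qquad\text{for every }z\in\cH.
\]
Taking the infimum over $z$ and using Remark~\ref{rem2}, we get $\inf_x\sup_y\cL\le\sup_y\inf_x\cL$. The reverse inequality always holds, so~\eqref{main} follows. Finally, a pair $(\bar x,\bar y)$ satisfies $\cL(\bar x,\bar y)\le\cL(x,\bar y)$ for all $x$ exactly when $\bar x+\bar y$ minimizes $J$. Together with~\eqref{left}, this proves the last assertion.
\end{proof}

At Ricceri's suggestion, Thieu and Yen also added a concave term to $\cL$. Their result~\cite[Theorem~2.5]{TY} is the case of the following theorem in which $\cH=\R^n$ and~(a) holds.

\begin{theorem}\label{thm3}
Let $Y$, $J$ and $L$ be as in Theorem~\ref{thm2}, let $\gamma:\cH\to\R$ be concave and continuous, and put $f(x,y):=\cL(x,y)+\gamma(y)$. Then
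\begin{equation}\label{main3}
\inf_xJ(x)+\sup_{y\in Y}\Big(\gamma(y)-\frac L2\|y\|^2\Big)=\sup_{y\in Y}\,\inf_xf(x,y)=\inf_x\,\sup_{y\in Y}f(x,y).
\end{equation}
Moreover, $f$ has a saddle point on $\cH\times Y$ if and only if $J$ has a minimizer.
\end{theorem}

\begin{proof}
We replace the nearest point by Moreau's proximal point~\cite{Moreau}. Choose $r>0$ such that $\gamma(y)\le\gamma(0)+1$ for $\|y\|\le r$. Concavity along rays gives $\gamma(y)\le\gamma(0)+1+\|y\|/r$ for all $y$. Therefore $m:=\sup_{y\in Y}\big(\gamma(y)-\frac L2\|y\|^2\big)$ is finite and, for any fixed $z$, the function
\[
q(y):=\frac L2\|y\|^2-\langle\nabla J(z),y\rangle-\gamma(y)
\]
is coercive. A continuous coercive convex function attains its minimum on every nonempty closed convex subset of $\cH$ (see~\cite[Chapter~11]{BC}; in $\R^n$, compactness suffices). Let $\bar y$ minimize $q$ on $Y$, and put $\bar x:=z-\bar y$.

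For $y\in Y$, $h:=y-\bar y$ and $t\in(0,1]$, the concavity of $\gamma$ yields
\[
0\le\frac{q(\bar y+th)-q(\bar y)}{t}\le\langle L\bar y-\nabla J(z),h\rangle+\frac{Lt}{2}\|h\|^2+\gamma(\bar y)-\gamma(y).
\]
Letting $t\to0$, we see that the first term in~\eqref{key} is at most $\gamma(\bar y)-\gamma(y)$. The identity~\eqref{key} holds whenever $\bar x+\bar y=z$, and its bracket is still nonpositive. Integrating it over $[0,1]$ gives
\[
f(\bar x,y)\le f(\bar x,\bar y)\le J(z)+m\qquad\text{for all }y\in Y.
\]
Since $z$ is arbitrary, $\inf_x\sup_yf\le\inf J+m$. As in Remark~\ref{rem2}, $\inf J+m=\sup_y\inf_xf$, so~\eqref{main3} follows. The right saddle inequality again says exactly that $\bar x+\bar y$ minimizes $J$, which proves the last assertion.
\end{proof}

\section{An Illustrative Example}\label{Sect-3}

The following function is not quasiconvex. It also has no minimizer, so the theorems of~\cite{TY} do not apply to it.

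\begin{example}
Let $\cH=Y=\R$ and $J(x)=1/(1+x^2)$. Since $|J''(x)|=|6x^2-2|/(1+x^2)^3\le2$, we may take $L=2$. For $z\in\R$, our construction and~\eqref{left} give
\[
\bar y=-\frac{z}{(1+z^2)^2},\qquad\bar x=z-\bar y,\qquad\max_{y\in\R}\cL(\bar x,y)=\frac1{1+z^2}-\frac{z^2}{(1+z^2)^4}.
\]
For instance, $z=1$ gives $(\bar x,\bar y)=(\frac54,-\frac14)$ and the maximum $\frac7{16}$. This can be checked directly: with $w=\frac54+y$,
\[
\frac7{16}-\cL\Big(\frac54,y\Big)=\frac{(w-1)^2\,(w^2-\frac w2+1)}{1+w^2}\ge0.
\]
The maximum tends to $0$ as $|z|\to\infty$, while $\sup_y\cL(x,y)\ge J(x)>0$ for every $x$. Thus all three quantities in~\eqref{main} equal $0$, and there is no saddle point, in agreement with Theorem~\ref{thm2}.

Projecting the origin instead would give $(\bar x,\bar y)=(z,0)$. That pair violates~\eqref{left} for every $z\ne0$, because the derivative of $\cL(z,\cdot)$ at $0$ is $J'(z)\ne0$.
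\end{example}

\section{Concluding Remarks}\label{Sect-4}

All three minimax theorems of~\cite{TY} follow from the identity~\eqref{key}. For $L>0$, a minimizer of $J$ is needed only for the saddle point.

\medskip
The argument also bears on the question in~\cite[Sect.~4]{TY} about nonsmooth $J$. Let $L>0$, and suppose only that for each $z$ there is a vector $v$ with
\[
J(z+h)\le J(z)+\langle v,h\rangle+\frac L2\|h\|^2\qquad\text{for all }h.
\]
This holds, for example, for the minimum of finitely many functions satisfying~(b). Whenever $\bar x+\bar y=z$, expanding $\|\bar y+h\|^2$ gives $\cL(\bar x,\bar y+h)-\cL(\bar x,\bar y)\le\langle v-L\bar y,h\rangle$, which is all that we used~\eqref{key} for. So Theorems~\ref{thm2} and~\ref{thm3} remain true, with $v$ in place of $\nabla J(z)$ in the proofs.

\medskip
Lipschitz continuity of $J$ is not enough, even together with coercivity. For $J(x)=|x|$, $Y=\R$ and any $L>0$, one has $\sup_y\cL(x,y)=|x|+\frac1{2L}$. The two sides of~\eqref{minimax} are then $0$ and $\frac1{2L}$.

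\end{document}
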